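# Moment Thresholds for L¹ Bandwidth Selection in Kernel Regression Function Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-based bandwidths for the Nadaraya–Watson estimator are compared with the bandwidth in $[n^{-1}\log^2 n,\ \log^{-2}n]$ that minimizes the integrated absolute error over a compact interval. The kernel is Lipschitz with compact support, the regression function and the positive design density have absolutely continuous derivatives, and bias and noise are nondegenerate. A rule whose loss ratio tends to one in probability is constructed under the condition $E\{Y^2/\log(e+|Y|)\}<\infty$. It is shown that no weaker moment condition admits such a rule. If the errors are independent of the design, the critical moment has order $5/3$, and the best possible bound on the ratio is found for every order between $1$ and $5/3$.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ with regression function $r(x)=E(Y\mid X=x)$. With $K_h(u)=K(u/h)/h$, the estimator of Nadaraya (1964) and Watson (1964) is

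$$r_n(x;h)=\sum_{i=1}^n Y_iK_h(x-X_i)\Big/\sum_{i=1}^n K_h(x-X_i),\tag{1.1}$$

taken to be zero when the denominator vanishes. Jhun (1988) studied the loss

$$IAE(h)=\int_a^b|r_n(x;h)-r(x)|\,dx\tag{1.2}$$

under a tail condition which gives $Y$ a finite variance. He showed that its normalized limit has a unique minimizer, suggested estimating that minimizer from the data, and remarked that the same approach serves for errors independent of $X$.

Only a first moment is needed to define $r$ and (1.2). We therefore ask how many moments are needed to find the best bandwidth from the data, and whether Jhun's two models need the same number. A *rule* is a statistic $\hat h=\hat h_n$ with values in $H_n=[n^{-1}\log^2n,\ \log^{-2}n]$. It is *optimal* for a class of laws if

$$\rho_n=IAE(\hat h)\Big/\inf_{h\in H_n}IAE(h)$$

tends to one in probability under each law of the class.

For squared error, Härdle and Marron (1985) proved optimality of cross-validation assuming moments of all orders, and Comte and Marie (2021) obtained oracle inequalities with a sixth moment. For absolute error, Hall and Wand (1988) gave an asymptotically optimal rule in density estimation, and Wand (1990) gave exact asymptotics in regression. The methods of Devroye and Lugosi (1996) and Hengartner and Wegkamp (2001) select in $L^1$ up to a constant factor. Baraud and Maillard (2025) bound the risk of another estimator under heavy tails. We know of no earlier result that gives ratio one for (1.2) with infinite variance, or a moment condition necessary for it.

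In this paper we prove the following, under the assumptions of Section 2.

* For nondecreasing $w\ge0$, the laws with $Ew(|Y|)<\infty$ admit an optimal rule if and only if $\liminf_{t\to\infty}w(t)t^{-2}\log t>0$. When this fails, no ratio below $4/3$ can be guaranteed.
* For errors independent of $X$, the laws with $E|Y|^p<\infty$ admit an optimal rule if and only if $p\ge5/3$. For $1<p<5/3$ the best possible guarantee is $\rho_n=o_p(n^{(5-3p)/(4p)})$.
* For errors which are independent of $X$ and symmetric, the first moment suffices.

The logarithm comes from estimating an $L^1$ distance more accurately than the function itself. In Gaussian models this effect is due to Lepski, Nemirovski and Spokoiny (1999), with sharp forms in Cai and Low (2011) and Han, Jiao and Mukherjee (2020). Their estimators use the Gaussian law. Proposition 2 below replaces them by a distribution-free one. It borrows the phases $(1-it)/(1+it)$ from the quantum algorithm of Kothari and O'Donnell (2023).

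Our first lower bound uses moment matching in the manner of Valiant and Valiant (2011) and Wu and Yang (2019). The second uses the unobserved atom of Bahadur and Savage (1956). The pilot estimate for independent errors exploits superefficiency at a fixed function, as in Brown, Low and Zhao (1997).

## 2. Some Preliminaries

Let $I=[a,b]\subset(0,1)$. Norms, and integrals in $x$ without limits, are taken over $I$.

**Assumptions:**

(A.1) $E|Y|<\infty$ and $X$ has a density $f$. On $[0,1]$, $f$ is positive, and $f$ and $r$ have absolutely continuous first derivatives.

(A.2) $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]$. We put $\kappa=\int u^2K(u)\,du$.

(A.3) The function $\alpha=(\kappa/2)\{(rf)''-rf''\}$ has $\|\alpha\|_1>0$, and $P\{Y\ne r(X),\,X\in I\}>0$.

Fix $K$ satisfying (A.2), and let $F$ be the class of laws satisfying (A.1) and (A.3). Write $g=n^{-1/5}$, so that $(ng)^{-1/2}=g^2$. "With high probability" means with probability tending to one. The constants $c,C>0$ may depend on the law unless stated otherwise. A statistic that is undefined for small $n$, or on an event of vanishing probability, is given an arbitrary value there.

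We use the inequalities of Bernstein, Hoeffding, Khintchine, McDiarmid and Efron–Stein; see Boucheron, Lugosi and Massart (2013). For independent, identically distributed random functions $W_i$, the last one gives

$$\operatorname{Var}\Big\|\sum c_iW_i\Big\|_1\le2E\|W_1\|_1^2\sum c_i^2.\tag{2.1}$$

Define

$$f_h(x)=\frac1n\sum K_h(x-X_i),\qquad A_h(x)=\frac1n\sum K_h(x-X_i)\{Y_i-r(x)\},\qquad \mu_h=EA_h,$$

so that $r_n-r=A_h/f_h$. The kernel $L(u)=\frac43K(u)-\frac16K(u/2)$ has integral one and second moment zero. Taylor's formula with integral remainder and continuity of translation in $L^1$ give, as $h\to0$,

$$\|\mu_h-h^2\alpha\|_1=o(h^2),\qquad\|L_h*(rf)-r\,(L_h*f)\|_1=o(h^2).\tag{2.2}$$

Bernstein's inequality on a grid of polynomial size shows that a kernel average of bounded variables differs from its mean by

$$O_p\big(\{\log n/(nh)\}^{1/2}\big)\quad\text{uniformly in }x\in I,\ h\in H_n.\tag{2.3}$$

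This holds for any Lipschitz kernel with compact support. In particular, uniformly on $H_n$,

$$\|f_h-f\|_\infty=o_p(1),\qquad IAE(h)=\{1+o_p(1)\}\|A_h/f\|_1.\tag{2.4}$$

**Proposition 1.** Let the law be in $F$, with $E|Y|^p<\infty$ for some $1\le p\le5/3$. There are $c>0$ and $T_n=o_p(n^{1/p-1})$ such that, with high probability, for all $h\in H_n$,

$$IAE(h)\ge c(nh)^{-1/2},\qquad IAE(h)\ge ch^2-T_n,\qquad IAE(h)\ge cn^{-(p+1)/(4p)}.$$

**Proof.** Given $X_i$, let $Y_i'$ be an independent copy of $Y_i$. We can write $Y_i=(Y_i+Y_i')/2+\sigma_id_i$, where $d_i=|Y_i-Y_i'|/2$. Here the $\sigma_i$ are independent random signs, independent of the $X_j$, $Y_j+Y_j'$ and $d_j$.

By (A.3), for some $d_0>0$ the set $G=\{i:X_i\in I,\ d_0\le d_i\le1/d_0\}$ has at least $cn$ elements with high probability. By (2.3), we may also assume that each interval $[x-h,x+h]$, with $x\in I$ and $h\in H_n$, contains at most $Cnh$ design points.

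Condition on everything except the $\sigma_i$, $i\in G$. By the Khintchine and Cauchy–Schwarz inequalities, the conditional mean of $\|A_h\|_1$ is at least

$$\frac cn\int\Big\{\sum_{i\in G}K_h^2(x-X_i)\Big\}^{1/2}dx\ \ge\ \frac{c}{n(nh)^{1/2}}\sum_{i\in G}\int K_h(x-X_i)\,dx\ \ge\ c(nh)^{-1/2}.$$

One sign changes $\|A_h\|_1$ by at most $C/n$. By McDiarmid's inequality, $\|A_h\|_1$ falls below half the displayed bound with probability at most $e^{-c/h}\le e^{-c\log^2n}$. Take a union bound over a grid of mesh $n^{-2}$ and use $\|A_h-A_{h'}\|_1=O_p(n)|h-h'|$. With (2.4), this proves the first inequality.

Next choose a smooth $\phi$ with compact support in $(a,b)$, $|\phi|\le1$ and $\int\phi\alpha>0$. Let $\varepsilon_i=Y_i-r(X_i)$, and let $B_h$ be $A_h$ with $r(X_i)$ in place of $Y_i$. Then

$$\int\phi A_h=\int\phi B_h+\frac1n\sum(K_h*\phi)(X_i)\varepsilon_i .$$

Since $r$ is Lipschitz, the bound (2.3) for $B_h-\mu_h$ gains a factor $h$, and so is $o_p((nh)^{-1/2})$. Also $K_h*\phi=\phi+\kappa h^2\phi''/2+o(h^2)$ uniformly. By (2.2) and the law of large numbers, uniformly on $H_n$,

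$$\int\phi A_h=h^2\int\phi\alpha+\frac1n\sum\phi(X_i)\varepsilon_i+o_p\{h^2+(nh)^{-1/2}\}.$$

The middle term is $o_p(n^{1/p-1})$ by the Marcinkiewicz–Zygmund law. Together with the first inequality, this proves the second. For the third, use the first when $h^2\le n^{1/p-1}$ and the second otherwise. ■

The next proposition leads to an estimate of the absolute value of a mean with bias of order $1/J$, in place of the usual $J^{-1/2}$.

**Proposition 2.** For each integer $J\ge2$ there is a smooth function $S:\mathbb R^J\to\mathbb R$, with $|S|\le3^J$ and $|\partial S/\partial t_j|\le2J3^J$, having the following property. If $R_1,\dots,R_J$ are independent and identically distributed with mean $\theta$, then

$$\big|\theta\,ES(R_1,\dots,R_J)-|\theta|\big|\le4(1+ER_1^2)/J.$$

**Proof.** Put $z_j=(1-it_j)/(1+it_j)$ and $\zeta_j(\lambda)=2\sum_{k\ge1}(-\lambda z_j)^k$ for $|\lambda|<1$. With $[\lambda^k]$ denoting a Taylor coefficient, define

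$$S(t_1,\dots,t_J)=\frac2\pi\sum_{k=1}^J\Big(1-\frac kJ\Big)\operatorname{Im}\,[\lambda^k]\sum_{l=1}^k\frac{(-1)^{l-1}}{l}\,\zeta_1\cdots\zeta_l .$$

The coefficient $[\lambda^k]\zeta_1\cdots\zeta_l$ is a sum of $\binom{k-1}{l-1}$ monomials of degree $k$ in the $z_j$, each with a coefficient of modulus $2^l$. We have $\sum_{l\le k\le J}2^l\binom{k-1}{l-1}<3^J$, $|z_j|=1$ and $|dz_j/dt_j|\le2$. The two bounds on $S$ follow.

Now take $t_j=R_j$, and suppose $\theta\ne0$. The function

$$\Phi(\lambda)=1+E\zeta_1(\lambda)=E\,\frac{1-\lambda z_1}{1+\lambda z_1}$$

has positive real part in the unit disc, and $\Phi(0)=1$. By independence,

$$ES=\frac2\pi\sum_{k=1}^J\Big(1-\frac kJ\Big)\operatorname{Im}\,[\lambda^k]\log\Phi .$$

The harmonic function $v=1-(2/\pi)\operatorname{sgn}(\theta)\arg\Phi$ takes values in $(0,2)$. The last display says that $1-\operatorname{sgn}(\theta)ES$ is the Fejér mean of its boundary values at angle zero. The Fejér kernel satisfies

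$$0\le\frac{\sin^2(J\omega/2)}{J\sin^2(\omega/2)}\le\frac{2J}{1+(J^2-1)\sin^2(\omega/2)},$$

and the right side is twice the Poisson kernel at $\lambda_0=(J-1)/(J+1)$. Hence

$$0\le1-\operatorname{sgn}(\theta)ES\le2v(\lambda_0).$$

Direct calculation gives

$$\Phi(\lambda_0)=E\,\frac{J^{-1}+iR_1}{1+iR_1/J}=i\theta+\frac1J\,E\,\frac{1+R_1^2}{1+iR_1/J}.$$

Thus $|\Phi(\lambda_0)-i\theta|\le\beta$, where $\beta=(1+ER_1^2)/J$. If $\beta<|\theta|$, then $v(\lambda_0)\le(2/\pi)\arcsin(\beta/|\theta|)\le\beta/|\theta|$. Otherwise $v(\lambda_0)\le2\le2\beta/|\theta|$. In both cases the assertion follows. ■

**Proposition 3.** For $q\ge2$ and every integer $N\ge1$, there are laws $\pi_0,\pi_1$ for a variable $U\in[0,q^2N^2]$, with the same first $N$ moments, such that

$$\pi_0(U\ne0),\qquad\pi_1(U\ne1),\qquad E_{\pi_1}|U-1|,\qquad E_{\pi_i}\big[U1\{U>q\}\big]\quad(i=0,1)$$

are all $O(1/q)$, with absolute constants.

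**Proof.** Take the nodes $1$, $q$ and $q^2j^2$, $1\le j\le N$. For each node $x$ put $l_x=\prod_{y\ne x}y/(y-x)$, the product being over the other nodes. Lagrange's formula gives $P(0)=\sum l_xP(x)$ for polynomials $P$ of degree at most $N+1$.

From the products, $l_1=1+O(1/q)$ with $l_1\ge1$, while $l_q$ is negative and $O(1/q)$. Moreover,

$$\prod_{i\le N,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le2.$$

So $|l_x|\le8q/x^2$ for $x=q^2j^2$, and $\sum_{x>q}x|l_x|=O(1/q)$.

Consider the signed measure with mass $l_x$ at each node $x$ and mass $-1$ at zero. Its positive and negative parts have the same total mass, which is $1+O(1/q)$. Normalize them to obtain $\pi_1$ and $\pi_0$ respectively. ■

## 3. Results

We first estimate the loss under the condition

$$E\{Y^2/\log(e+|Y|)\}<\infty.\tag{3.1}$$

Let $\tilde Y=Y1\{|Y|\le n^{4/9}\}$ and $V=1+E\tilde Y^2$. By (3.1) and dominated convergence,

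$$V=o(\log n),\qquad E|Y-\tilde Y|=O(n^{-4/9}\log n)=o(g^2).\tag{3.2}$$

Let $\eta=\eta_n$ be a nonrandom sequence such that

$$\eta\to0,\qquad V=O(\eta^3\log n).\tag{3.3}$$

Put $J=\lfloor(\log n)/200\rfloor$, $m=\lfloor\eta n/(J+1)\rfloor$ and $s=\eta Jg^2$. Note that $3^J\le n^{1/100}$. Set aside $J+1$ blocks of $m$ observations, numbered $0,\dots,J$, and call the other $n'$ observations the training sample.

From the training sample, compute the density estimate $\hat f$ and the estimate $\hat r$ of the form (1.1), both with kernel $L$ and bandwidth $g$, using the responses $\tilde Y_i$. For $u\in L^1(I)$, let $\bar u(x)$ be the point of $[\hat r(x)-s,\hat r(x)+s]$ nearest to $u(x)$. With $S$ from Proposition 2, define

$$R_j(x)=\frac1m\sum_{i\in\text{block }j}L_g(x-X_i)\{\tilde Y_i-\bar u(x)\},$$

$$T(u)=\|u-\bar u\|_1+\int\frac{R_0\,S(R_1/s,\dots,R_J/s)}{\hat f}\,dx.\tag{3.4}$$

**Proposition 4.** Assume (A.1), (A.2), (3.1) and (3.3). For any family of at most $\log^3n$ integrable functions $u$ computed from the training sample,

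$$\max_u\big|T(u)-\|u-r\|_1\big|=o_p(n^{-2/5}).$$

**Proof.** Let $f_*(x)=EL_g(x-X)$ and $r_*(x)=E\{L_g(x-X)\tilde Y\}/f_*(x)$. By (2.2) and (3.2), $\|r_*-r\|_1=o(g^2)$. By the Cauchy–Schwarz inequality, $\|r_*\|_2^2\le CV$. For a nonrandom function $v$, the function $W(x)=L_g(x-X)\{\tilde Y-v(x)\}$ satisfies

$$E\|W\|_2^2\le C(V+\|v\|_2^2)/g,\qquad E\|W\|_1^2\le C(V+\|v\|_2^2).\tag{3.5}$$

Put $\Delta=\hat r-r_*$. Apply (3.5) with $v=r_*$, for which $EW=0$, and use (2.3). For large $C$, with probability as close to one as we wish,

$$\|\Delta\|_2^2\le CVg^4,\qquad\|\hat f-f_*\|_\infty\le Cg^2\log^{1/2}n .$$

Condition on such a training sample. All bounds below are uniform in $u$.

Pointwise,

$$0\le|u-\bar u|+|\bar u-r_*|-|u-r_*|\le2(|\Delta|-s)_+\le\Delta^2/s,$$

and $\|\Delta\|_2^2/s=O(\eta^2g^2)$. It therefore suffices to show that the integral in (3.4) is $\|\bar u-r_*\|_1+o_p(g^2)$.

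The $R_j(x)$ are independent and identically distributed, with mean $\theta=f_*(r_*-\bar u)$. We have $|\theta|\le C(|\Delta|+s)$ and $\|\bar u\|_2^2\le CV$. By (3.3) and (3.5),

$$\|\theta\|_2^2\le Cs^2,\qquad\int ER_1^2\,dx\le\|\theta\|_2^2+\frac{CV}{mg}\le Cs^2.$$

Apply Proposition 2 to the variables $R_j(x)/s$. The mean of the integral in (3.4) is then

$$\int|\theta|/\hat f\,dx+O(s/J)=\|\bar u-r_*\|_1+o(g^2).$$

To control its fluctuation, let $\Omega=\{x:|\theta(x)|\le n^{1/50}s\}$ and split the integral according to

$$R_0S=(R_0-\theta)S+\theta1_{\Omega^c}S+\theta1_\Omega S.$$

Given blocks $1,\dots,J$, the first part has mean zero, and by (3.5) its variance is at most $C9^JV/m$. The second part is always bounded in absolute value by

$$C3^J\|\theta\|_2^2/(n^{1/50}s)\le Cn^{-1/100}s=o(g^2).$$

Replacing one observation changes one $R_j$ to some $R_j'$, and so changes the third part by at most $Cn^{1/50}J3^J\|R_j-R_j'\|_1$. By the Efron–Stein inequality and (3.5), the third part has variance at most $Cn^{1/25}J^39^JV/m$.

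Both variances are $O(n^{-9/10})$. Chebyshev's inequality and a union bound over $u$ finish the proof. ■

**Theorem 1.** (general bivariate laws)

(i) There is a rule which is optimal for all laws in $F$ satisfying (3.1).

(ii) Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}w(t)t^{-2}\log t=0$. For every rule and every $\gamma<4/3$ there is a law in $F$, with $X$ uniform on $[0,1]$, such that

$$Ew(|Y|)<\infty,\qquad\limsup_{n\to\infty}P(\rho_n>\gamma)\ge1/3.$$

If $\liminf_{t\to\infty} w(t)t^{-2}\log^2t=0$, then $r$ can also be taken twice continuously differentiable.

**Proof of (i).** Suppose first that a sequence $\eta$ satisfying (3.3) is known. Let $H'=[g/\log n,\ g\log^{1/4}n]$, and let $\mathcal G$ consist of the points $g\exp(j/\log^2n)$, $j\in\mathbb Z$, that lie in $H'$. For large $n$ there are at most $\log^3n$ of them. A prime on $r_n$, $A_h$, $Z_h$ or $IAE$ will refer to the training sample. Let $\hat h$ minimize $T(r_n'(\cdot\,;h))$ over $\mathcal G$.

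By Proposition 1 with $p=5/3$, with high probability,

$$IAE(h)\ge c\{h^2+(nh)^{-1/2}\}\ge cg^2\quad\text{for all }h\in H_n.\tag{3.6}$$

In view of Proposition 4, it suffices to prove that

$$\min_{\mathcal G}IAE=\{1+o_p(1)\}\inf_{H_n}IAE,\qquad\max_{\mathcal G}|IAE'/IAE-1|=o_p(1).\tag{3.7}$$

Let $\tilde A_h$ be the average of the terms $K_h(x-X_i)\{\tilde Y_i-r(x)\}$, and let $Z_h=\tilde A_h-E\tilde A_h$. By (3.2), both $\|A_h-\tilde A_h\|_1$ and $\|A_h-\mu_h-Z_h\|_1$ are $o_p(g^2)$ uniformly in $h$. Since $K$ is Lipschitz,

$$E\|Z_h\|_2^2+E\|h\,\partial_hZ_h\|_2^2\le CV/(nh).$$

Hence $IAE(g)=O_p(V^{1/2}g^2)=o_p(g^2\log^{1/2}n)$. By (3.6), the infimum over $H_n$ equals that over $H'$ with high probability.

For all $h_1,h_2\in H'$ with $|\log(h_1/h_2)|\le\log^{-2}n$, we have $\|\mu_{h_1}-\mu_{h_2}\|_1=o(h_1^2)$ and

$$\|Z_{h_1}-Z_{h_2}\|_2^2\le\frac1{\log^2n}\int_{H'}\|h\,\partial_hZ_h\|_2^2\,\frac{dh}h=O_p\Big(\frac{Vg^4}{\log n}\Big)=o_p(g^4).$$

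With (2.4) and (3.6), this proves the first part of (3.7).

For the second part, fix $x$ and $h$. Let $\Sigma$ be the centered sum of the $n''=n-n'$ terms that were set aside. Then

$$\tilde A_h'-\tilde A_h=Z_h'-Z_h=(n''Z_h-\Sigma)/n'.$$

The sum $nZ_h$ contains $k=\lfloor1/\eta\rfloor$ independent copies $\Sigma_l$ of $\Sigma$. Symmetrization and Khintchine's inequality give

$$E|nZ_h|\ge cE\Big(\sum_{l\le k}\Sigma_l^2\Big)^{1/2}\ge ck^{1/2}E|\Sigma|.$$

Since $E|Z_h|\le2E|\tilde A_h|$, we obtain $E\|\tilde A_h'-\tilde A_h\|_1\le C\eta^{1/2}E\|\tilde A_h\|_1$. By (2.1), both norms have variance $O(V/n)$. Therefore, uniformly on $\mathcal G$,

$$\|A_h'-A_h\|_1\le C\eta^{1/2}\|A_h\|_1+o_p(g^2).$$

Now (3.6), and (2.4) for both samples, give the second part of (3.7).

It remains to choose $\eta$ from the data. The statistic $\hat V=1+n^{-1}\sum\tilde Y_i^2$ has variance at most $Vn^{-1/9}$, so $\hat V/V\to1$ in probability. Let $\hat\eta$ be the least integer power of two with $\hat\eta^3\log n\ge\hat V$, and define $\eta$ in the same way from $V$. With high probability, $\hat\eta$ is one of $\eta/2$, $\eta$, $2\eta$. Each of these nonrandom sequences satisfies (3.3), so the rule using $\hat\eta$ is optimal. ■

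**Proof of (ii).** Fix $\gamma<\gamma'<4/3$. Say that a law *defeats the rule at $n$ by the factor $\gamma'$* if, for some number $v\ge1/n$,

$$P\Big\{\inf_{H_n}IAE\le v,\ IAE(\hat h)\ge\gamma'v\Big\}\ge2/5.\tag{3.8}$$

We shall obtain (3.8) by a small perturbation of a given law, and then iterate.

*Step 1: the perturbation.* Fix a large $q$, depending only on $\gamma'$, $K$ and $I$. Fix a smooth $\phi$ with compact support in $(0,1)$, $0\le\phi\le1$ and $\int_0^1\phi\ge1-1/q$. Let $X$ be uniform on $[0,1]$. Let $Y^\circ$ be bounded, with a smooth regression function $r^\circ$ satisfying $\int_0^1|(r^\circ)''-2|\le1/q$. A circle marks quantities formed from $Y^\circ$.

For constants $D,k\ge1$ to be chosen, put

$$N=\lceil\log n\rceil,\qquad d=Dg^2,\qquad\ell=1/\lfloor1/(kg)\rfloor,\qquad\Lambda=40q^2Nn\ell d .$$

Divide $[0,1]$ into cells of length $\ell$. Draw $U_j$, $0\le j<1/\ell$, independently from one of the laws $\pi_0,\pi_1$ of Proposition 3. Set

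$$\delta(x)=d\sum_jU_j\,\phi(x/\ell-j),\qquad Y=Y^\circ+\Lambda\xi,$$

where, given $(U,X,Y^\circ)$, the variable $\xi$ is Bernoulli with mean $\delta(X)/\Lambda$. The same $U$ is used for the whole sample. Given $U$, the regression function is $r=r^\circ+\delta$.

*Step 2: the two priors cannot be distinguished.* Condition on the $(X_i,Y_i^\circ)$. With high probability every cell contains at most $2n\ell$ design points. In cell $j$, the probability of a given pattern of the $\xi_i$ is the polynomial

$$\prod_i(a_iU_j)^{\xi_i}(1-a_iU_j)^{1-\xi_i},\qquad 0\le a_i\le d/\Lambda.$$

The absolute values of the coefficients of $U_j^\nu$, summed over all patterns, give the corresponding coefficient of $\prod_i(1+2a_iU_j)$. This is at most $(4n\ell d/\Lambda)^\nu/\nu!$. Since the first $N$ moments of the priors agree, the total variation distance within a cell is at most

$$\sum_{\nu>N}\frac{(4n\ell d\,q^2N^2/\Lambda)^\nu}{\nu!}=\sum_{\nu>N}\frac{(N/10)^\nu}{\nu!}\le e^{-N}\le\frac1n.$$

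The cells are conditionally independent, and there are at most $n^{1/5}$ of them. So the total variation distance between the two laws of the sample tends to zero.

*Step 3: the two priors need different bandwidths.* Let $Q_h(x)=\Lambda n^{-1}\sum\xi_iK_h(x-X_i)$, which is nonnegative. Then $A_h=A_h^\circ+Q_h-\delta f_h$. Since $\|\delta\|_1=O_p(d)$, uniformly on $H_n$,

$$IAE(h)=\{1+o_p(1)\}\|A_h^\circ+Q_h-\delta\|_1+o_p(d).\tag{3.9}$$

Put $t=\kappa h^2/d$ and $\bar d=(b-a)d$. Write $\approx$ for equality up to $O(d/q)$ with high probability, uniformly over $h\in H_n$ with $t\le5$. In this step the constants in $O(d/q)$ and $O(1/q)$ depend only on $K$ and $I$.

The $U_j$ are bounded by $q^2N^2$, so their averages over cells obey the law of large numbers, by Chebyshev's inequality. Given $U$, the number of points with $\xi_i=1$ in an interval is binomial. For $I$, enlarged or shrunk by $O(g)$, its mean is of order $nd/\Lambda=1/(40q^2N\ell)$, which tends to infinity. Hence

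$$\int\delta\approx\bar d,\qquad\int Q_h\approx\bar d.\tag{3.10}$$

The set $\Omega_h=\{x\in I:Q_h(x)>0\}$ has measure at most $2h\sum\xi_i=O_p(h/(Ng))$. By (2.3), $\|A_h^\circ\|_\infty=O_p(h^2+\{N/(nh)\}^{1/2})$. Thus, for $t\le5$,

$$\int_{\Omega_h}|A_h^\circ|=O_p(g^2N^{-1/2})\approx0,\qquad\int_{\Omega_h}\delta\le qd|\Omega_h|+d\ell\sum_jU_j1\{U_j>q\}\approx0.\tag{3.11}$$

By (2.2), $\|\mu_h^\circ-td\|_1\le td/q$ on $H_n$ for large $n$. For a set $\Gamma\subset I$ depending only on $U$, Hoeffding's inequality on a grid of bandwidths gives

$$\sup_{h\in H_n}\Big|\int_\Gamma(A_h^\circ-\mu_h^\circ)\Big|=O_p\{(n^{-1}\log n)^{1/2}\}=o_p(d).\tag{3.12}$$

Take $\Gamma=\{x\in I:\delta(x)>0\}$. With high probability its measure is $O(1/q)$ under $\pi_0$, and $b-a-O(1/q)$ under $\pi_1$. Integrate $A_h^\circ+Q_h-\delta$ against the function equal to $-1$ on $\Gamma\setminus\Omega_h$ and $1$ elsewhere. This gives

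$$\|A_h^\circ+Q_h-\delta\|_1\ge\int Q_h+\int\delta+\int_{I\setminus\Gamma}A_h^\circ-\int_\Gamma A_h^\circ-2\int_{\Omega_h}(|A_h^\circ|+\delta).$$

By (3.9)–(3.12), with high probability, for all $t\le5$,

$$IAE(h)\ge\begin{cases}\{2+t-O(1/q)\}\,\bar d&\text{under }\pi_0,\\[2pt] \{2-t-O(1/q)\}\,\bar d&\text{under }\pi_1.\end{cases}\tag{3.13}$$

For $t>5$, integration against the constant $1$ gives $IAE(h)\ge3\bar d$ in the same way.

We next bound the minimal loss. At $t=1/q$ and at $t=1$, a variance calculation and (2.1) give $\|A_h^\circ-\mu_h^\circ\|_1\le C^\circ(nh)^{-1/2}$ with high probability, where $C^\circ$ does not depend on $D$. Since $(nh)^{-1/2}=g^2\{\kappa/(tD)\}^{1/4}$, we can fix $D$ so that this bound is at most $d/q$ in both cases.

Under $\pi_0$ take $t=1/q$. The norm in (3.9) is then at most $\|A_h^\circ\|_1+\int Q_h+\int\delta\approx2\bar d$. Under $\pi_1$ take $t=1$. The norm is then at most $\|A_h^\circ-d\|_1+\|d-\delta\|_1+\int Q_h\approx\bar d$.

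Let $\hat t=\kappa\hat h^2/d$. By Step 2, either $\{\hat t>2/3\}$ under $\pi_0$, or $\{\hat t\le2/3\}$ under $\pi_1$, has probability at least $1/2-o(1)$. Up to $O(d/q)$, the first event gives a loss of at least $8\bar d/3$ against a minimum of at most $2\bar d$. The second gives at least $4\bar d/3$ against at most $\bar d$.

Also $\ell\sum U_j\le2$ with high probability. By Fubini's theorem, for $q$ large and all large $n$, there is a fixed $U$ with $\ell\sum U_j\le2$ whose law satisfies (3.8).

*Step 4: the perturbation is small.* For this $U$,

$$\int_0^1|\delta''|\le2Dk^{-2}\int_0^1|\phi''|,$$

which is as small as we wish for large $k$. With $k$ fixed, both $\sup\delta\le dq^2N^2$ and $P(\xi=1)\le2d/\Lambda$ tend to zero. Since $d\Lambda=O(\log n)=O(\log\Lambda)$,

$$w(2\Lambda)P(\xi=1)=O\{w(2\Lambda)\Lambda^{-2}\log\Lambda\}.\tag{3.14}$$

The ratio of consecutive values of $\Lambda$ tends to one, and $w$ is monotone. So (3.14) tends to zero along a subsequence of $n$.

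Under the stronger hypothesis on $w$, replace $k$ by $kN$ in the definition of $\ell$. Steps 2 and 3 are unchanged. Now $\sup|\delta''|\le Dq^2k^{-2}\sup|\phi''|$, and (3.14) holds with $\log^2\Lambda$ in place of $\log\Lambda$.

*Step 5: iteration.* Start with $n_0=1$ and $Y^{(0)}=X^2+Z$, where $Z$ is uniform on $[-1,1]$ and independent of $X$. Given $Y^{(j-1)}$, Steps 1–4 provide $n_j>n_{j-1}$ and a variable $Y^{(j)}=Y^{(j-1)}+\Lambda_j\xi^{(j)}$ whose law defeats the rule at $n_j$. We can arrange that $\Lambda_j\ge\sup|Y^{(j-1)}|$ and

$$P(\xi^{(j)}=1)+\sup\delta_j\le2^{-j}n_{j-1}^{-2},\qquad\int_0^1|\delta_j''|\le\frac{2^{-j}}q,\qquad w(2\Lambda_j)P(\xi^{(j)}=1)\le2^{-j}.$$

Under the stronger hypothesis we also require $\sup|\delta_j''|\le2^{-j}/q$.

Almost surely $Y^{(j)}$ is eventually constant. Its limit $Y$ is integrable, with regression function $x^2+\sum\delta_j(x)$, which has the required smoothness. Assumption (A.3) holds because of the summand $Z$ and because $\int_0^1|r''-2|\le1/q<2(b-a)$. Considering the last $j$ with $\xi^{(j)}=1$ gives $Ew(|Y|)\le w(2)+1$.

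Samples of size $n_j$ from $Y$ and $Y^{(j)}$ agree except with probability at most $1/n_j$. When they agree, their losses differ by at most $n_j^{-2}$ at every bandwidth. By (3.8),

$$P\Big\{\rho_{n_j}\ge\frac{\gamma'-1/n_j}{1+1/n_j}\Big\}\ge\frac25-\frac1{n_j},$$

which proves (ii). ■

Now let $F_0$ consist of the laws in $F$ for which $\varepsilon=Y-r(X)$ is independent of $X$.

**Theorem 2.** (independent errors)

(i) There is a rule, not depending on $p$, such that for every $1\le p\le5/3$ and every law in $F_0$ with $E|Y|^p<\infty$,

$$\rho_n=1+o_p\big(n^{(5-3p)/(4p)}\big).$$

In particular it is optimal when $E|Y|^{5/3}<\infty$. There is also a rule which is optimal for all laws in $F_0$ with symmetric $\varepsilon$.

(ii) Let $1<p<5/3$ and $0<a_n\to0$. For every rule there is a law in $F_0$, with uniform design and quadratic $r$, such that

$$E|Y|^p<\infty,\qquad\limsup_{n\to\infty}P\big\{\rho_n>1+a_nn^{(5-3p)/(4p)}\big\}\ge1/3.$$

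**Proof of (i).** For fixed $t>0$, let

$$M_t(x)=E(e^{itY}\mid X=x)=e^{itr(x)}Ee^{it\varepsilon}.$$

The pairs $(X,\cos tY)$ and $(X,\sin tY)$ satisfy (A.1) and have bounded responses. Apply Proposition 4 to each pair, using the first half of the sample and $\eta=\log^{-1/4}n$. As candidates take the training sample estimates (1.1) with kernel $L$ and bandwidths $kg$, for integers $1\le k\le\log n$, truncated to $[-1,1]$.

For each fixed $k$, (2.2) and Markov's inequality show that the $L^1$ error exceeds $k^{-1/4}g^2$ with probability at most $Ck^{-1/4}+o(1)$. So the smallest error among the candidates is $o_p(g^2)$. Minimizing $T$ for each pair therefore gives an estimate $\hat M_t$ with $\|\hat M_t-M_t\|_1=o_p(g^2)$.

Call $t$ *good* if $\operatorname{Re}M_t\ge1/2$ on $I$. For good $t$, continuity of $r$ shows that the principal argument of $M_t$ equals $t(r+c_t)$ on $I$, for a constant $c_t$. The function

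$$u=t^{-1}\arctan\big\{\operatorname{Im}\hat M_t\big/\max(\operatorname{Re}\hat M_t,1/2)\big\}$$

is a Lipschitz function of $\hat M_t$. Hence $\|u-r-c_t\|_1=o_p(g^2)$.

Let $\hat c$ be the average of $u(X_i)-Y_i$ over the observations in the second half with $X_i\in I$. Markov's inequality, given the first half, and the Marcinkiewicz–Zygmund law yield $\hat c-c_t=o_p(g^2+n^{1/p-1})$. Thus $\check r=u-\hat c$ satisfies

$$\|\check r-r\|_1=o_p(n^{1/p-1}).$$

If $\varepsilon$ is symmetric, then $Ee^{it\varepsilon}$ is real and $c_t$ is a multiple of $\pi/t$. In that case round $\hat c$ to the nearest such multiple. This recovers $c_t$ with high probability, so $\|\check r-r\|_1=o_p(g^2)$ under the first moment alone.

To choose $t$, take the largest of $1,1/2,1/4,\dots$ for which the estimate (1.1) of $E(\cos tY\mid X=x)$, with kernel $K$ and bandwidth $g$, is at least $3/4$ throughout $I$. This estimate is uniformly consistent for each fixed $t$, and $\min_I\operatorname{Re}M_t\to1$ as $t\to0$. So with high probability the chosen $t$ belongs to a fixed finite set of good values, and the bounds on $\check r$ remain valid.

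Let $\hat h$ minimize $\|r_n(\cdot\,;h)-\check r\|_1$ over $H_n$. Then

$$IAE(\hat h)\le\inf_{H_n}IAE+2\|\check r-r\|_1 .$$

The third inequality of Proposition 1 gives the first assertion.

For the symmetric case it remains to show that $\inf_{H_n}IAE\ge cg^2$ with high probability. This is not covered by the third inequality of Proposition 1 when $p=1$. The first inequality handles $h\le g$, so let $h\ge g$.

Write $\varepsilon_i=\sigma_i|\varepsilon_i|$ with independent random signs, and let $B_h$ be as in the proof of Proposition 1. Then $\|B_h-h^2\alpha\|_1=o_p(h^2)$ uniformly for such $h$. Fix $h_0=2^jg\le\log^{-2}n$, $j\ge0$, and consider all $h\in[h_0,2h_0]\cap H_n$ together. Choose intervals $I_l\subset I$ of length $h_0$, separated by gaps of length $4h_0$. Among the five shifts of this system by multiples of $h_0$, one has

$$\sum_lb_l\ge\|\alpha\|_1/6,\qquad b_l=\int_{I_l}|\alpha|,$$

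for large $n$. Put $E_h=A_h-B_h$, and let $\psi=\operatorname{sgn}\alpha$.

Given the $X_i$ and $|\varepsilon_i|$, the processes $\{E_h(x):x\in I_l\}$ are symmetric and independent for different $l$. Let $\tau_l^2=n^{-2}\sum\varepsilon_i^2$, the sum being over the $X_i$ within $2h_0$ of $I_l$. Put $G_l(h)=\int_{I_l}\psi E_h$. Fix a large constant $C_1$, and call $l$ *heavy* if $\tau_l>C_1h_0^3$ and *light* otherwise.

Choose a fixed set of $x$ of positive measure on which $|\alpha|$ is bounded below. Since $\alpha$ is integrable, the shift can be chosen so that at least $c_1/h_0$ indices have $b_l\ge c_1h_0$, for a constant $c_1>0$. We keep only these indices. Cover $[h_0,2h_0]$ by $k$ intervals $\mathcal H$ of length $h_0/k$, where $k$ is a constant chosen below. We claim that, for each retained $l$ and each $\mathcal H$,

$$P\Big\{\inf_{h\in\mathcal H}\int_{I_l^+}|h^2\alpha+E_h|\ge c_2h_0^3\Big\}\ge c_2,\tag{3.15}$$

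where $I_l^+$ is $I_l$ enlarged by $4h_0$ on each side. We discard the boundedly many indices for which $I_l^+\not\subset I$, and prove (3.15) given the $X_i$ and $|\varepsilon_i|$.

For light $l$, the Cauchy–Schwarz inequality and the Lipschitz property of $K$ show that the oscillation of $G_l$ on $\mathcal H$ has second moment at most $C\tau_l^2/k^2\le CC_1^2h_0^6/k^2$. At the left end of $\mathcal H$, $G_l\ge0$ with probability at least $1/2$. For $k$ large, therefore, $G_l\ge-c_1h_0^3/2$ on all of $\mathcal H$ with probability at least $1/4$. The integral in (3.15) is at least $h^2b_l+G_l(h)$, so the claim follows.

For heavy $l$, first consider the norm $\|E_h\|_{L^1(I_l^+)}$ at the left end $h_1$ of $\mathcal H$. Khintchine's and Minkowski's inequalities bound its mean below by $c\tau_l$, because the kernel of every point counted in $\tau_l$ lies inside $I_l^+$. Let $\tau_l^+$ be defined like $\tau_l$, using the points within $2h_0$ of $I_l^+$. The norm has second moment at most $C(\tau_l^+)^2$, and its oscillation on $\mathcal H$ has second moment at most $C(\tau_l^+)^2/k^2$. Thus, if $\tau_l^+\le C_2\tau_l$ and $k$ is large in terms of $C_2$, the Paley–Zygmund inequality gives

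$$P\Big\{\inf_{h\in\mathcal H}\|E_h\|_{L^1(I_l^+)}\ge c\tau_l/4\Big\}\ge c'(C_2)>0 .$$

Discard a further small fraction of the indices so that $\int_{I_l^+}|\alpha|\le Ch_0$ for the rest. For $C_1$ large, (3.15) then follows conditionally whenever $\tau_l^+\le C_2\tau_l$.

This last event has probability bounded away from zero, given the design. Indeed, by (2.3) we may assume that the points counted in $\tau_l$ form at least a fixed fraction $c_3$ of those counted in $\tau_l^+$. The $|\varepsilon_i|$ are exchangeable given the design. So $(\tau_l/\tau_l^+)^2$, taken to be one if $\tau_l^+=0$, lies in $[0,1]$ and has mean at least $c_3$. It is therefore at least $c_3/2$ with probability at least $c_3/2$. Taking $C_2=(2/c_3)^{1/2}$ proves (3.15) given the design alone.

Now keep every third retained index, so that the events in (3.15) are independent given the design. By Hoeffding's inequality, at least $c/h_0$ of them occur, except with probability $e^{-c/h_0}\le e^{-c\log^2n}$. A union bound over the $O(\log n)$ pairs $(h_0,\mathcal H)$ gives $\|h^2\alpha+E_h\|_1\ge ch^2$ for all $h\ge g$ in $H_n$, with high probability. By (2.4), $\inf_{H_n}IAE\ge cg^2$, as required. ■

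**Proof of (ii).** Let $X$ be uniform on $[0,1]$ and $Y^\circ=X^2+Z^\circ$, where $Z^\circ$ is bounded and independent of $X$. Then $\mu_h^\circ=\kappa h^2$ on $I$ for small $h$. Fix $0<\eta\le1/100$, and put

$$\Lambda=n^{1/p},\qquad d=\eta n^{1/p-1},\qquad Y=Y^\circ+\Lambda\xi,$$

where $\xi$ is an independent Bernoulli variable with mean $i\eta/n$, and $i$ is $1$ or $3$. The regression function is $r^\circ+id$. With probability at least $1-3\eta$, the sample coincides with the sample from $Y^\circ$, and then $A_h=A_h^\circ-idf_h$.

The bandwidth with $\kappa h^2=id$ lies in $H_n$ for large $n$. At this bandwidth $A_h^\circ-idf_h$ has mean zero. A variance calculation and (2.1) show that, with high probability on the event of coincidence,

$$\inf_{H_n}IAE\le C^\circ n^{-1/2}d^{-1/4}.$$

By (2.4), and (3.12) with $\Gamma=I$, we also have $IAE(h)\ge(b-a)d/2$ for all $h\in H_n$ with $|\kappa h^2-id|\ge d$.

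Take $i=1$ if the rule applied to the sample from $Y^\circ$ has $P(\kappa\hat h^2\ge2d)\ge1/2$, and $i=3$ otherwise. For large $n$, the resulting law defeats the rule by the factor

$$c^\circ n^{1/2}d^{5/4}=c^\circ\eta^{5/4}n^{(5-3p)/(4p)},$$

which eventually exceeds $2\{1+a_nn^{(5-3p)/(4p)}\}$.

Finally, $(2\Lambda)^pP(\xi=1)\le12\eta$, while $d$ and $P(\xi=1)$ tend to zero. So Step 5 of the proof of Theorem 1(ii) applies, with $w(t)=t^p$, constant functions $\delta_j$, and $\eta=2^{-j}/100$ at stage $j$. ■

**Remark 1.** In terms of powers, an optimal rule exists exactly when $p\ge2$ for general laws, and exactly when $p\ge5/3$ for independent errors. Both statements remain true if $r$ and $f$ are required to be twice continuously differentiable, as in Jhun (1988). For that smaller class of general laws, the logarithmic factor is not settled. Theorem 1 gives existence at $w(t)=t^2/\log(e+t)$ and nonexistence when $w(t)=o(t^2/\log^2t)$.

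**Remark 2.** The proofs show why the thresholds differ. With independent errors, rare large responses shift $r$ by a single constant, which a moment of order $5/3$ determines to within $o_p(n^{-2/5})$. In general they shift $r$ by a function. The best bandwidth then depends on the distribution of that function's values, which its first $\lceil\log n\rceil$ moments do not determine.

**Remark 3.** The results concern the realized loss (1.2) at each fixed law. The rules establish what is possible asymptotically and are not tuned for moderate sample sizes. We do not claim that the constant $4/3$ is the best possible.

## References

(1) Bahadur, R.R. and Savage, L.J. (1956). The Nonexistence of Certain Statistical Procedures in Nonparametric Problems, *The Annals of Mathematical Statistics*, 27, 1115–1122.

(2) Baraud, Y. and Maillard, G. (2025). Estimating a Regression Function under Possible Heteroscedastic and Heavy-Tailed Errors. Application to Shape-Restricted Regression, arXiv:2506.00852.

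(3) Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

(4) Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in Nonparametric Function Estimation, *The Annals of Statistics*, 25, 2607–2625.

(5) Cai, T.T. and Low, M.G. (2011). Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional, *The Annals of Statistics*, 39, 1012–1041.

(6) Comte, F. and Marie, N. (2021). On a Nadaraya–Watson Estimator with Two Bandwidths, *Electronic Journal of Statistics*, 15; arXiv:2001.09445.

(7) Devroye, L. and Lugosi, G. (1996). A Universally Acceptable Smoothing Factor for Kernel Density Estimates, *The Annals of Statistics*, 24, 2499–2512.

(8) Hall, P. and Wand, M.P. (1988). Minimizing $L_1$ Distance in Nonparametric Density Estimation, *Journal of Multivariate Analysis*, 26, 59–88.

(9) Han, Y., Jiao, J. and Mukherjee, R. (2020). On Estimation of $L_r$-Norms in Gaussian White Noise Models, *Probability Theory and Related Fields*, 177; arXiv:1710.03863.

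(10) Härdle, W. and Marron, J.S. (1985). Optimal Bandwidth Selection in Nonparametric Regression Function Estimation, *The Annals of Statistics*, 13, 1465–1481.

(11) Hengartner, N. and Wegkamp, M. (2001). Estimation and Selection Procedures in Regression: An $L_1$ Approach, *The Canadian Journal of Statistics*, 29, 621–632.

(12) Jhun, M. (1988). $L^1$ Bandwidth Selection in Kernel Regression Function Estimation, *Journal of the Korean Statistical Society*, 17, No. 1.

(13) Kothari, R. and O'Donnell, R. (2023). Mean Estimation When You Have the Source Code; or, Quantum Monte Carlo Methods, *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*; arXiv:2208.07544.

(14) Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On Estimation of the $L_r$ Norm of a Regression Function, *Probability Theory and Related Fields*, 113, 221–253.

(15) Nadaraya, E.A. (1964). On Estimating Regression, *Theory of Probability and its Applications*, 9, 141–142.

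(16) Valiant, G. and Valiant, P. (2011). Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs, *Proceedings of the ACM Symposium on Theory of Computing*, 685–694.

(17) Wand, M.P. (1990). On Exact $L_1$ Rates of Convergence in Non-Parametric Kernel Regression, *Scandinavian Journal of Statistics*, 17, 251–256.

(18) Watson, G.S. (1964). Smooth Regression Analysis, *Sankhyā Series A*, 26, 359–372.

(19) Wu, Y. and Yang, P. (2019). Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen, *The Annals of Statistics*, 47, 857–883.
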